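# Exact Pricing for Facility Location with General Facility Costs: The Optimal Smoothed Evaluation Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price for facility location with general nondecreasing facility costs leads to an NP-hard pricing problem with $n$ binary variables and $\kappa$ attributes. Ni et al. (2021) reduce its continuous relaxation to $O(n^\kappa)$ nonconvex subproblems. We show that, on smoothed instances, essentially the same exponent suffices for the binary problem, with evaluations of the cost function in place of subproblems. Fix $\kappa$ and $\eta>0$, and suppose that the retailers' normalized data vectors are independent with densities at most $\phi$. For every nondecreasing measurable cost function fixed in advance, a randomized branch-and-bound algorithm finds an optimal binary solution with $O((n\phi)^{\kappa+\eta})$ expected evaluations. For fixed densities, the best earlier bound known to us is $O(n^{2\kappa})$. No algorithm that is correct on all instances can lower the exponent $\kappa$ of $n\phi$, even if it may solve nonconvex subproblems at unit cost. Without randomness in the data, $2^n-1$ subproblems can be necessary. The guarantees concern one pricing problem and do not cover the adaptive sequence of prices produced by column generation.

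**Key words:** Branch-and-Bound; Facility Location; Nonlinear Knapsack; Smoothed Analysis

## 1 Introduction

Supply chain design models often charge an open facility a cost that depends on totals over the retailers it serves, such as total mean demand and total demand variance. These models are commonly solved by column generation or Lagrangian relaxation. Both methods repeatedly ask one facility to choose its most profitable set of retailers. This *pricing problem* has three ingredients:

- $n$ retailers, each of which pays a net price if it is served;
- $\kappa$ nonnegative attributes for each retailer, where $\kappa$ is a small constant;
- a facility cost that is a nondecreasing function of the $\kappa$ attribute totals.

When the cost is a sum of univariate concave functions, the problem is solvable in polynomial time. Shen et al. (2003), Shu et al. (2005), and Shen and Qi (2007) treat one, two, and three attributes, respectively. Capacities, congestion, and diseconomies of scale destroy concavity. For such costs, Ozsen et al. (2008) and Sharkey et al. (2011) study continuous problems with a single aggregated attribute in the cost.

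Ni et al. (2021) allow any nondecreasing cost and any $\kappa$. They prove that pricing is NP-hard already for $\kappa=1$. Their main result, Theorem 3 of their paper, reduces the *continuous relaxation* to at most $\binom{n}{\hat\kappa}$ problems in $\hat\kappa$ variables, where $\hat\kappa\le\kappa$ is the rank of the attribute matrix. Each of these is a global optimization problem. The relaxation is then solved at the nodes of a branch-and-bound tree, for whose size no polynomial bound is given. For integer attributes of size at most $\Delta$, Dadush et al. (2023) solve the integer problem through $n^\kappa(\kappa\Delta)^{O(\kappa^2)}$ integer subproblems in $\kappa$ variables. That bound deteriorates as the precision of the data grows.

For real-valued data, the strongest general guarantees we know come from smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2004). By monotonicity, some optimal set of retailers is Pareto optimal with respect to total price and the attribute totals. One can therefore enumerate the Pareto set by the method of Nemhauser and Ullmann (1969) and evaluate the cost at each member; Ackermann et al. (2007) study this approach for two criteria. For independent attributes with fixed bounded densities, the expected size of the Pareto set is $O(n^{2\kappa})$ (Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015). This is the square of the count for the relaxation.

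We remove two limitations of the theorem of Ni et al. when the retailers' data are independent with fixed bounded densities. First, we solve the binary problem exactly, and the expected count over the entire search is $O(n^{\kappa+\eta})$ for any fixed $\eta>0$. Second, the objects counted are single evaluations of the cost, so no global optimization routine is needed. The cost may be discontinuous. If it is Lipschitz with a fixed, known constant, only the prices need to be random, and $\hat\kappa$ replaces $\kappa$.

Unlike the theorem of Ni et al., these results hold in expectation. We prove that no polynomial worst-case analogue exists for the binary problem. We also prove that the evaluation exponent $\kappa$ for general costs is optimal among algorithms that are always correct.

Several of our tools are established. Bounding the probability of near ties goes back to Mulmuley et al. (1987). Beier and Vöcking (2006) combine such bounds with increasing numerical precision, and Röglin and Teng (2009) strengthen them by considering several solutions at once. Fixing variables by bounds is classical (Ingargiola and Korsh, 1973), and rounded sumsets computed by the fast Fourier transform are standard in knapsack approximation (see Chan, 2018; Wu and Chen, 2022). Our contribution is to show that, for an arbitrary monotone cost, a bounded number of random branchings confines all near-optimal solutions to small subcubes with high probability. This keeps the evaluation grid from growing as the precision increases.

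Section 2 defines the problem and the random models. Section 3 develops the algorithm, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem Description and Formulations

We consider one candidate facility and use the following notation.

**Sets and Parameters**

- $I=\{1,\dots,n\}$: the retailers, where $n\ge2$
- $a_i\in[-1,1]$: the net price of retailer $i$, that is, its multiplier less its transportation cost
- $\mathbf b_i\in[0,1]^\kappa$: the attributes of retailer $i$
- $B=[\mathbf b_1\cdots\mathbf b_n]$: the attribute matrix, of rank $\hat\kappa$
- $\Phi:\mathbb R^\kappa_+\to\mathbb R$: the facility cost, which is nondecreasing and Borel measurable

The stated ranges are obtained by a choice of units. With $z_i=1$ indicating that retailer $i$ is served, the pricing problem is

$$\mathcal Q:\qquad \min\big\{G(\mathbf z):=\Phi(B\mathbf z)-\mathbf a^T\mathbf z\ \big|\ \mathbf z\in\{0,1\}^n\big\}.$$

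Hard capacities are included. If $\Phi(\mathbf 0)$ is finite but $\Phi$ takes the value $+\infty$, replacing $\Phi$ by $\min\{\Phi,\Phi(\mathbf 0)+n+1\}$ preserves the optimal solutions. We extend $\Phi$ to $\mathbb R^\kappa$ by replacing negative arguments with zero.

We study two random models. In both, $\Phi$ is fixed before the data are drawn, and $\phi\ge1$.

**(M1) General costs.** The vectors $(a_i,\mathbf b_i)$, $i\in I$, are independent. Each has a joint density bounded by $\phi$.

**(M2) Fixed attributes.** The matrix $B\ne0$ is fixed, and $|\Phi(\mathbf x)-\Phi(\mathbf y)|\le L\|\mathbf x-\mathbf y\|_\infty$ for all $\mathbf x,\mathbf y$. The prices $a_i$ are independent with densities bounded by $\phi$.

The densities may differ between retailers and need no regularity. Model (M1) allows a retailer's price to be correlated with its attributes, as happens when transportation cost grows with demand.

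Algorithms know $\mathbf a$ and $B$ and can evaluate $\Phi$ at any point. We count these evaluations separately from other operations, which are unit-cost real arithmetic, comparisons, and uniform random choices. Expectations are over the data and the random choices. Hidden constants depend only on $\kappa$ and on the parameter $d$ introduced below, which will be chosen as a function of $\kappa$ and $\eta$.

## 3 The Pricing Problem

Suppose that total price and the attribute totals are known only to accuracy $s>0$. The optimistic and pessimistic objective values are

$$G_s^-(\mathbf z)=\Phi(B\mathbf z-s\mathbf 1)-\mathbf a^T\mathbf z-s,\qquad G_s^+(\mathbf z)=\Phi(B\mathbf z+s\mathbf 1)-\mathbf a^T\mathbf z+s.$$

Monotonicity gives $G_s^-\le G\le G_s^+$. Define

$$v_s=\min_{\mathbf z\in\{0,1\}^n}G_s^+(\mathbf z),\qquad \mathcal Z_s=\{\mathbf z\in\{0,1\}^n: G_s^-(\mathbf z)\le v_s\}.$$

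The set $\mathcal Z_s$ consists of the solutions that these bounds cannot exclude. It contains all minimizers of $G$ and of $G_s^+$. Where $\Phi$ jumps, it may also contain solutions that are far from optimal.

### 3.1 Undecided Retailers

Call $S\subseteq I$ *$s$-undecided* if the projections $\{\mathbf z_S:\mathbf z\in\mathcal Z_s\}$ affinely span $\mathbb R^S$. The empty set is $s$-undecided, and larger such sets can be built one retailer at a time.

**Proposition 1.** *If $S$ is $s$-undecided and two members of $\mathcal Z_s$ agree on $S$ but differ at $i$, then $S\cup\{i\}$ is $s$-undecided.*

A prescribed set of several retailers is unlikely to be undecided.

**Proposition 2.** *Assume (M1), or (M2) with $L\le2$. For every $s>0$ and every fixed $S\subseteq I$ with $|S|=d\ge2$,*

$$\Pr(S\text{ is }s\text{-undecided})\le c_1\phi^d s^{d-1},\qquad c_1=2^{d^2+1}\big((6\kappa+2)d^\kappa\big)^{d-1}.$$

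The constant depends on neither $n$ nor $\Phi$. The reason is that $d$ retailers can change the total price by at most $d$. Only a bounded range of cost values matters to them, and a bounded monotone function varies little over a short step on average.

### 3.2 Random Branching on the Retailers

A *subcube* is a subset of $\{0,1\}^n$ obtained by fixing some variables. The remaining retailers are *free*. Fix $s>0$, a real number $m\ge1$, and an integer $d\ge2$. A *stage* starts from a list of at most $2^{d^2}$ subcubes and performs $d$ rounds, each with two steps.

**(S1)** Replace every listed subcube $C$ by the smallest subcube containing some chosen subset of $C\cap\mathcal Z_s$. Delete $C$ if that subset is empty.

**(S2)** Split every listed subcube that has more than $m$ free retailers into two, by fixing one free retailer to $0$ and to $1$. This retailer is drawn uniformly, using fresh randomness.

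The initial list and the subsets in (S1) may depend on the data and on earlier draws. The stage *fails* if a split occurs in round $d$.

**Proposition 3.** *Assume (M1), or (M2) with $L\le2$. A stage fails with probability at most*

$$c_2\,(n\phi/m)^d s^{d-1},\qquad c_2=2^{d^2+d-1}c_1.$$

For example, start from the whole cube and always keep all of $C\cap\mathcal Z_s$. Except with the stated probability, $\mathcal Z_s$ is covered by at most $2^{d-1}$ subcubes with at most $m$ free retailers each. For large $d$, this probability is small once $m$ is somewhat larger than $n\phi s$.

This explains the exponent $\kappa$. On each subcube the attribute totals range over a box of side about $n\phi s$. A grid of mesh $s$ on that box has about $(n\phi)^\kappa$ points, whatever the value of $s$.

### 3.3 Bounds on a Subcube

The next result shows that step (S1) can be implemented on a grid of nearly this size.

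**Proposition 4.** *Let $C$ be a subcube with at most $m$ free retailers, where $1\le m\le n$. Let $K$ be a positive integer and $s=2m/K$. There are functions $\underline G_C$ and $\overline G_C$ on $C$ such that*

$$G_s^-\le\underline G_C\le G\le\overline G_C\le G_s^+.\tag{1}$$

*Their minima over $C$, together with $\min\{\underline G_C(\mathbf z):\mathbf z\in C,\ z_i=\beta\}$ for all free $i$ and $\beta\in\{0,1\}$, can be computed with $O((K\log n)^\kappa)$ evaluations and $O(nK^{\kappa+1}\log^{\kappa+3}(nK))$ other operations.*

For any threshold $\mu$, these minima determine the smallest subcube containing $\{\mathbf z\in C:\underline G_C(\mathbf z)\le\mu\}$. The value $\beta$ remains available to retailer $i$ exactly when the corresponding minimum is at most $\mu$.

### 3.4 Solving $\mathcal Q$

Algorithm 1 uses $d$ stages to reduce the number of free retailers from $n$ to at most one. If a stage fails, it restarts with twice the resolution. It does not need to know $\phi$.

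---

**Algorithm 1: Solving $\mathcal Q$**

**Data:** $\mathbf a$, $B$, access to $\Phi$, and an integer $d\ge\kappa+3$

**Result:** an optimal solution of $\mathcal Q$

1. Let $K:=1$ and $m_h:=n^{1-h/d}$ for $h=0,\dots,d$.
2. Let $\mathcal L:=\{\{0,1\}^n\}$ and $\mu:=+\infty$.
3. For each stage $h=1,\dots,d$, perform $d$ rounds of the following steps.
   - (a) Apply Proposition 4 to each $C\in\mathcal L$, with parameters $m_{h-1}$ and $K$.
   - (b) Let $\mu:=\min\{\mu,\ \min_{C\in\mathcal L}\min_{\mathbf z\in C}\overline G_C(\mathbf z)\}$.
   - (c) Replace each $C\in\mathcal L$ by the smallest subcube containing $\{\mathbf z\in C:\underline G_C(\mathbf z)\le\mu\}$, or delete it if this set is empty.
   - (d) Split each $C\in\mathcal L$ with more than $m_h$ free retailers on a uniformly random free retailer.
   - (e) If this is round $d$ and step (d) made a split, go to Line 5.
4. Return a minimizer of $G$ over the points of the subcubes in $\mathcal L$.
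5. If $K<2^n$, let $K:=2K$ and go to Line 2. Otherwise, return a minimizer of $G$ found by complete enumeration.

---

**Theorem 1.** *Algorithm 1 returns an optimal solution of $\mathcal Q$ for every input and every outcome of its random choices. Fix $\kappa$ and $\eta>0$, and take the smallest integer $d\ge\kappa+3$ with $2(\kappa+1)/(d-1)<\eta$. Under (M1), the algorithm uses, in expectation,*

$$O\big((n\phi)^{\kappa+\eta}\big)\ \text{ evaluations of }\Phi\qquad\text{and}\qquad O\big(n(n\phi)^{\kappa+1+\eta}\big)\ \text{ other operations.}$$

Under (M1), $\hat\kappa=\kappa$ almost surely when $n\ge\kappa$. With fixed attributes the rank can be smaller, and it then determines the exponent, as it does for the relaxation.

**Theorem 2.** *Fix $\kappa$ and $\eta>0$. Under (M2) with $L$ known, $\mathcal Q$ can be solved exactly with $O\big((n\phi(1+L))^{\hat\kappa+\eta}\big)$ expected evaluations and $O\big(n(n\phi(1+L))^{\hat\kappa+1+\eta}\big)$ expected other operations.*

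The following table compares Theorem 1 with the earlier guarantees, for fixed $\kappa=\hat\kappa$ and fixed density bounds.

| Method | Problem solved | Access to $\Phi$ | Count |
|---|---|---|---|
| Ni et al. (2021) | relaxation of $\mathcal Q$ | $\kappa$-variable global minimizations | $\binom n\kappa$, worst case |
| Pareto enumeration | $\mathcal Q$ | evaluations | $O(n^{2\kappa})$, expected |
| Theorem 1 | $\mathcal Q$ | evaluations | $O(n^{\kappa+\eta})$, expected |

Pareto enumeration builds $n$ successive Pareto sets. Even with constant work per member, the published bounds give $O(n^{2\kappa+1})$ operations. Our bound $O(n^{\kappa+2+\eta})$ is smaller for $\kappa\ge2$ and $\eta<1$. The Pareto bounds have advantages of their own: they allow deterministic prices, and they depend more mildly on the density bound when all coordinates are independent.

## 4 Lower Bounds

We now give the algorithm stronger access to $\Phi$. In a *subproblem call*, it specifies a nonempty compact convex set $X\subseteq\mathbb R^\kappa_+$ and a vector $\boldsymbol\beta$. It receives a minimizer and the minimum value of $\Phi(\mathbf x)-\boldsymbol\beta^T\mathbf x$ over $X$. An evaluation is a call in which $X$ is a point. The subproblems of Ni et al. (2021) are calls in which $X$ is a parallelotope.

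An algorithm that accesses $\Phi$ only through such calls is *exact* if it solves $\mathcal Q$ for all data, all lower semicontinuous nondecreasing $\Phi$, all valid answers, and all outcomes of its random choices. Algorithm 1 is exact.

**Theorem 3.** *The following statements hold for every exact algorithm.*

*(i) For every $n$ and $\kappa$, there is an instance on which it makes at least $2^n-1$ calls.*

*(ii) Let $\phi\ge1$ and suppose that $r:=\lceil\kappa\log_2(n\phi)\rceil\le n$. If the algorithm uses only evaluations, let $R=1$. Otherwise, let $R=512r^2$ and suppose also that $\phi\ge R^\kappa$. There is a random input satisfying (M1) on which the expected number of calls is at least*

$$\frac1{64}\left(\frac{n\phi}{320\,\kappa\,r^2R^\kappa}\right)^{\kappa}-1.\tag{2}$$

Part (i) rules out a polynomial worst-case decomposition of $\mathcal Q$ into such subproblems. For fixed $\kappa$, the bound (2) is $(n\phi)^\kappa$ divided by a polylogarithmic factor. Thus the evaluation exponent in Theorem 1 is optimal up to $\eta$, even for constant $\phi$. It remains optimal with subproblem calls once $\phi$ is a sufficiently large power of $\log n$.

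## 5 Conclusions

For independent retailers with bounded densities, the exponent $\kappa$ that governs the relaxation in Ni et al. (2021) also governs the number of cost evaluations needed to solve the binary pricing problem. Beyond measurability, the only property required of the facility cost is monotonicity. The result applies directly to stand-alone selection problems of the form $\mathcal Q$ under (M1), and to pricing when the multipliers are fixed independently of the perturbation.

Three limitations remain. In column generation the multipliers depend on the realized data, so we obtain no bound for a complete branch-and-price run. Our constants grow at least like $2^{d^2}$, and we have not tested the algorithm computationally. Finally, Theorem 3 concerns access to the cost function. Whether the number of other operations can also be reduced to $O((n\phi)^{\kappa+\eta})$ for general costs is left open.

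## Appendix A. Proofs

### A.1 Proof of Proposition 1

Suppose that $\boldsymbol\lambda^T\mathbf z_S+\lambda_i z_i$ is constant on $\mathcal Z_s$. Comparing the two given members shows that $\lambda_i=0$. Since $S$ is $s$-undecided, $\boldsymbol\lambda=\mathbf 0$ as well. Hence the projection of $\mathcal Z_s$ onto $S\cup\{i\}$ lies in no hyperplane. $\square$

### A.2 Proof of Proposition 2

Condition on the data of all retailers outside $S$. For $\mathbf y\in\mathbb R^\kappa$, define

$$V(\mathbf y)=\min_{\mathbf z\in\{0,1\}^{I\setminus S}}\Big\{\Phi\Big(\mathbf y+\sum_{i\notin S}\mathbf b_iz_i\Big)-\sum_{i\notin S}a_iz_i\Big\}.$$

This function is finite and nondecreasing, and it does not depend on $(\mathbf a_S,B_S)$. Let $V_0=V(s\mathbf 1)$, let $\chi$ be the projection of $\mathbb R$ onto $[V_0-2d,\,V_0+d]$, and put $\bar V=\chi\circ V$.

**Step 1 places price differences in intervals.** By the definition of $V$,

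$$v_s-s=\min_{\mathbf u\in\{0,1\}^S}\big\{V(B_S\mathbf u+s\mathbf 1)-\mathbf a_S^T\mathbf u\big\}.\tag{3}$$

Taking $\mathbf u=\mathbf 0$ gives $v_s-s\le V_0$. Monotonicity and $|a_i|\le1$ give $v_s-s\ge V_0-d$.

Let $T=\{\mathbf z_S:\mathbf z\in\mathcal Z_s\}$, and let $\mathbf u_0\in T$ be the projection of a minimizer of $G_s^+$. Then $\mathbf u_0$ attains the minimum in (3). For $\mathbf u\in T$, put

$$\omega(\mathbf u)=v_s-s+\mathbf a_S^T\mathbf u=V(B_S\mathbf u_0+s\mathbf 1)+\mathbf a_S^T(\mathbf u-\mathbf u_0).$$

The definition of $\mathcal Z_s$ and equation (3), respectively, give the two inequalities

$$V(B_S\mathbf u-s\mathbf 1)-2s\le\omega(\mathbf u)\le V(B_S\mathbf u+s\mathbf 1).$$

Moreover, $\omega(\mathbf u)\in[V_0-2d,\,V_0+d]$. The map $\chi$ is nondecreasing and 1-Lipschitz, and it fixes $\omega(\mathbf u)$. Therefore

$$\bar V(B_S\mathbf u-s\mathbf 1)-2s\ \le\ V(B_S\mathbf u_0+s\mathbf 1)+\mathbf a_S^T(\mathbf u-\mathbf u_0)\ \le\ \bar V(B_S\mathbf u+s\mathbf 1).\tag{4}$$

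For fixed $B_S$, $\mathbf u$, and $\mathbf u_0$, condition (4) confines $\mathbf a_S^T(\mathbf u-\mathbf u_0)$ to a fixed interval of length $\delta(B_S\mathbf u)$, where

$$\delta(\mathbf y)=\bar V(\mathbf y+s\mathbf 1)-\bar V(\mathbf y-s\mathbf 1)+2s.$$

Let $D=[0,d]^\kappa$. The cubes $D+s\mathbf 1$ and $D-s\mathbf 1$ have equal volume, and the part of either outside the other has volume at most $2\kappa sd^{\kappa-1}$. The values of $\bar V$ lie in an interval of length $3d$. Cancelling the integrals over the common part yields

$$\int_D\delta(\mathbf y)\,d\mathbf y\le 3d\cdot2\kappa sd^{\kappa-1}+2sd^\kappa=(6\kappa+2)d^\kappa s.\tag{5}$$

**Step 2 selects independent conditions.** If $S$ is $s$-undecided, then $T$ spans $\mathbb R^S$ linearly. If $\mathbf u_0\ne\mathbf 0$, extend it to a basis $\mathbf u_0,\mathbf u_1,\dots,\mathbf u_{d-1}$ contained in $T$. If $\mathbf u_0=\mathbf 0$, take any linearly independent $\mathbf u_1,\dots,\mathbf u_{d-1}\in T$. In both cases, each of the two families

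$$(\mathbf u_l)_{l=1}^{d-1}\qquad\text{and}\qquad(\mathbf u_l-\mathbf u_0)_{l=1}^{d-1}$$

is linearly independent.

There are at most $2^{d^2}$ tuples $(\mathbf u_0,\dots,\mathbf u_{d-1})$ of binary vectors with these two properties. For a fixed tuple, let $E$ be the event that (4) holds for $\mathbf u=\mathbf u_1,\dots,\mathbf u_{d-1}$. The event that $S$ is $s$-undecided is contained in the union of these events.

**Step 3 bounds $\Pr(E)$.** Any $d-1$ linearly independent vectors in $\mathbb Z^S$ can be completed to a basis of $\mathbb R^S$ by a coordinate vector. The resulting determinant is a nonzero integer, so its absolute value is at least one.

Fix $B_S$. Change variables from $\mathbf a_S$ to the $d-1$ quantities $\mathbf a_S^T(\mathbf u_l-\mathbf u_0)$ and one suitable coordinate $a_j$. This shows that the prices in $[-1,1]^S$ satisfying $E$ have Lebesgue measure at most

$$2\prod_{l=1}^{d-1}\delta(B_S\mathbf u_l).\tag{6}$$

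Under (M1), integrate (6) over $B_S$. For a suitable $j'$, the substitution

$$B_S\mapsto(B_S\mathbf u_1,\dots,B_S\mathbf u_{d-1},\mathbf b_{j'})$$

has Jacobian of absolute value at least one, and its image lies in $D^{d-1}\times[0,1]^\kappa$. By independence, the conditional density of $(\mathbf a_S,B_S)$ is at most $\phi^d$. Hence (5) gives

$$\Pr(E)\le2\phi^d\big((6\kappa+2)d^\kappa s\big)^{d-1}.$$

Under (M2) with $L\le2$, the function $\bar V$ is 2-Lipschitz, so $\delta\le6s$. Then (6) gives $\Pr(E)\le2\phi^d(6s)^{d-1}$, which is smaller. Summing over the tuples and removing the conditioning completes the proof. $\square$

### A.3 Proof of Proposition 3

Condition on the data and on all draws made before the stage. Let $W$ be the number of ordered $d$-tuples of distinct retailers that form an $s$-undecided set. It depends only on the data, and Proposition 2 gives

$$\mathbb E[W]\le c_1n^d\phi^ds^{d-1}.$$

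Fix an initial subcube and a string $(\beta_1,\dots,\beta_{d-1})\in\{0,1\}^{d-1}$. Follow this subcube through the stage. When it is split on retailer $i_l$ in round $l<d$, follow the child with $z_{i_l}=\beta_l$.

A subcube that is not split in some round has at most $m$ free retailers, so it is never split later in the stage. Thus, if the stage fails, one of these at most $2^{d^2+d-1}$ paths is split in all $d$ rounds.

Consider such a path. The subcube split in round $l$ is the smallest one containing a subset of $\mathcal Z_s$. In it, $i_1,\dots,i_{l-1}$ are fixed and $i_l$ is free. Hence two members of $\mathcal Z_s$ agree on $i_1,\dots,i_{l-1}$ and differ at $i_l$. By Proposition 1 and induction, $(i_1,\dots,i_d)$ is one of the $W$ tuples.

Given the past, any prescribed retailer is drawn at a split with probability at most $1/m$. A given path therefore produces a prescribed tuple with probability at most $m^{-d}$. The conditional probability of failure is at most $2^{d^2+d-1}Wm^{-d}$. Taking expectations proves the claim. $\square$

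### A.4 Proof of Proposition 4

If $C$ has no free retailer, take both bounds equal to $G$. Otherwise, let $M=2^\ell$ be the smallest power of two that is at least the number of free retailers. Then $M\le2m$. Put $q=K(\ell+1)$ and $\mathbf p_i=(a_i,\mathbf b_i)$.

Assign the free retailers to distinct leaves of a complete binary tree with $M$ leaves. For $\mathbf z\in C$, label the leaf of retailer $i$ by $\lfloor q\mathbf p_iz_i\rfloor$ and each unused leaf by $\mathbf 0$. Label an internal node by the average of its children's labels, rounded down. Rounding is coordinatewise, and every label lies in $\{-q,\dots,q\}\times\{0,\dots,q\}^\kappa$.

By induction, at a node of height $j$, the vector

$$q2^{-j}\sum_{i\text{ below the node}}\mathbf p_iz_i-(\text{label of the node})$$

lies in $[0,j+1]^{\kappa+1}$. Multiply the root label by $M/q$ and add the vectors $\mathbf p_i$ of the retailers fixed to one. Call the result $(\alpha(\mathbf z),\mathbf x(\mathbf z))$. Since $M(\ell+1)/q=M/K\le s$,

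$$\alpha(\mathbf z)\le\mathbf a^T\mathbf z\le\alpha(\mathbf z)+s,\qquad \mathbf x(\mathbf z)\le B\mathbf z\le\mathbf x(\mathbf z)+s\mathbf 1.$$

Monotonicity now gives (1) for

$$\underline G_C(\mathbf z)=\Phi(\mathbf x(\mathbf z))-\alpha(\mathbf z)-s,\qquad \overline G_C(\mathbf z)=\Phi(\mathbf x(\mathbf z)+s\mathbf 1)-\alpha(\mathbf z).$$

Both functions depend only on the root label. Since $\mathbf x(\mathbf z)$ lies on a grid with $(q+1)^\kappa$ points, $2(q+1)^\kappa$ evaluations suffice for all the required minima.

It remains to find the attainable root labels. The two children of a node depend on disjoint variables. The node's attainable labels are therefore obtained from the sumset of the children's label sets by halving and rounding down. This sumset is the support of the convolution of two indicator arrays of size $O(q^{\kappa+1})$. The fast Fourier transform computes it in $O(q^{\kappa+1}\log(2q))$ operations.

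Computing all label sets takes $M-1$ convolutions. Imposing $z_i=\beta$ changes only the sets on the path from one leaf to the root, which takes $\ell$ further convolutions. All the minima thus require $O(M(\ell+1))$ convolutions and scans of the root array. Since $M\le2n$ and $q=O(K\log n)$, the stated bounds follow. $\square$

### A.5 Proof of Theorem 1

We call the execution of Lines 2–4 for one value of $K$ an *attempt*.

**Step 1 proves correctness.** By (1), $\mu$ is never below the optimal value of $\mathcal Q$. A point removed in step (c) satisfies $G(\mathbf z)\ge\underline G_C(\mathbf z)>\mu$, and $\mu$ never increases during an attempt. Consequently,

$$G(\mathbf z)>\mu\quad\text{for every }\mathbf z\text{ outside the listed subcubes.}\tag{7}$$

No optimal solution is removed, so Line 4 returns one. If every attempt fails, Line 5 does so.

**Step 2 bounds the probability of failure.** An attempt has at most $d^2$ rounds, so $|\mathcal L|\le2^{d^2}$ throughout. At the start of stage $h$, each subcube has at most $m_{h-1}$ free retailers. This holds for $h=1$ because $m_0=n$, and for $h>1$ because the preceding stage did not fail. Proposition 4 therefore applies with $s=2m_{h-1}/K$.

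We claim that $\mu\le v_s$ after step (b). Let $\mathbf z$ minimize $G_s^+$. If $\mathbf z$ lies in a listed subcube $C$, then $\mu\le\overline G_C(\mathbf z)\le v_s$. Otherwise, (7) gives $\mu<G(\mathbf z)\le v_s$.

It follows from (1) that

$$\{\mathbf z\in C:\underline G_C(\mathbf z)\le\mu\}\subseteq C\cap\mathcal Z_s.$$

Steps (c) and (d) are thus instances of (S1) and (S2), with $m=m_h$. Put $N=n\phi$ and $K_0=N^{1+2/(d-1)}$. By Proposition 3, the probability that stage $h$ of the attempt with resolution $K$ is reached and fails is at most

$$c_2\frac N{m_h}\left(\frac{2Nn^{1/d}}K\right)^{d-1}\le c_2\left(\frac{2K_0}K\right)^{d-1}.\tag{8}$$

Here we used $m_h\ge1$ and $n\le N$. A stage that is not reached is treated as starting from the empty list, so (8) involves no conditioning on earlier successes or failures.

**Step 3 sums the costs.** The attempt with resolution $K\ge2$ is started only if the attempt with resolution $K/2$ fails. Summing (8) over the $d$ stages, the probability of starting it is

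$$O\big(\min\{1,(K_0/K)^{d-1}\}\big).\tag{9}$$

An attempt applies Proposition 4 at most $d^22^{d^2}$ times. Since $m_d=1$, Line 4 examines at most $2^{d^2+1}$ points. The attempt therefore uses $O((K\log n)^\kappa)$ evaluations and $O(nK^{\kappa+1}\log^{\kappa+3}(nK))$ other operations. The bounds for $K=2^n$ also cover the final enumeration, should it occur.

Multiply these costs by (9) and sum over powers of two. Because $d-1\ge\kappa+2$, both sums are within a constant factor of the corresponding expression at $K=K_0$. The expected costs are

$$O\big((K_0\log n)^\kappa\big)\qquad\text{and}\qquad O\big(nK_0^{\kappa+1}\log^{\kappa+3}N\big).$$

The strict inequality $2(\kappa+1)/(d-1)<\eta$ absorbs the logarithms. $\square$

The proof used (M1) only through Proposition 3. Its conclusions therefore also hold under (M2) with $L\le2$.

### A.6 Proof of Theorem 2

Choose $\hat\kappa$ rows of $B$ that span a parallelotope of largest $\hat\kappa$-dimensional volume. Let $\hat B$ be the matrix of these rows, with columns $\hat{\mathbf b}_i$. Cramer's rule gives $B=H\hat B$, where all entries of $H$ lie in $[-1,1]$. For fixed $\kappa$, these matrices can be computed in $O(n)$ operations.

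Define

$$\Psi(\mathbf x)=\frac{\Phi(H\mathbf x)+L\mathbf 1^T\mathbf x}{1+\hat\kappa L},\qquad a_i'=\frac{a_i+L\mathbf 1^T\hat{\mathbf b}_i}{1+\hat\kappa L}.$$

We have $|\Phi(H\mathbf x)-\Phi(H\mathbf y)|\le L\|\mathbf x-\mathbf y\|_1$. Hence $\Psi$ is nondecreasing on $\mathbb R_+^{\hat\kappa}$ and 2-Lipschitz in the maximum norm. The prices $a_i'$ are independent, lie in $[-1,1]$, and have densities at most $(1+\hat\kappa L)\phi$. Finally,

$$\Psi(\hat B\mathbf z)-\mathbf a'^T\mathbf z=\frac{G(\mathbf z)}{1+\hat\kappa L}.$$

The transformed instance has the same optimal solutions, has $\hat\kappa$ attributes, and satisfies (M2) with Lipschitz constant 2. Each evaluation of $\Psi$ takes one evaluation of $\Phi$. The observation at the end of Section A.5 completes the proof. $\square$

### A.7 Proof of Theorem 3

For $w>0$, define

$$\lambda(\mathbf x)=\frac{\mathbf 1^T\mathbf x}{\kappa},\qquad \psi_w(\mathbf x)=\max_{1\le k\le\kappa}\Big(\operatorname{dist}(x_k,w\mathbb Z)-\frac w4\Big)^+,\qquad \Phi_w=\lambda-\frac{\psi_w}\kappa.$$

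The function $\psi_w$ takes values in $[0,w/4]$ and is 1-Lipschitz in the maximum norm. Hence $\Phi_w$ is continuous and nondecreasing. All our instances have $\Phi\in\{\lambda,\Phi_w\}$ and $a_i=\lambda(\mathbf b_i)-\epsilon_i$, where $\epsilon_i>0$.

**Step 1 identifies what an exact algorithm must learn.** Suppose that $\mathbf 0$ is the unique optimal solution. Fix a run of the algorithm and add one evaluation at the origin. Call $j$, on the set $X_j$, reveals an affine function $f_j$ with $f_j\le\Phi$ on $X_j$ and equality at the returned minimizer. Say that call $j$ *serves* $\mathbf z$ if some $\mathbf y\in X_j$ satisfies

$$\mathbf y\le B\mathbf z\qquad\text{and}\qquad f_j(\mathbf y)\ge\mathbf a^T\mathbf z.$$

We claim that every $\mathbf z\in\{0,1\}^n$ is served. If $\mathbf z$ is not, then

$$\theta:=\max\{f_j(\mathbf y): j\text{ a call},\ \mathbf y\in X_j,\ \mathbf y\le B\mathbf z\}$$

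satisfies $0\le\theta<\mathbf a^T\mathbf z$. Define $\Phi'(\mathbf x)=\min\{\Phi(\mathbf x),\theta\}$ for $\mathbf x\le B\mathbf z$, and $\Phi'(\mathbf x)=\Phi(\mathbf x)$ elsewhere. This function is nondecreasing and lower semicontinuous. It satisfies $f_j\le\Phi'\le\Phi$ on each $X_j$, so all answers remain valid for $\Phi'$.

The same run therefore returns $\mathbf 0$ for the cost $\Phi'$, with objective value zero. But $\mathbf z$ has objective value at most $\theta-\mathbf a^T\mathbf z<0$, contradicting exactness.

**Step 2 limits what one call can serve.** Let $\gamma>0$ satisfy $4\kappa\gamma<w$. Suppose either that $\Phi=\lambda$ and all calls are evaluations, or that $\Phi=\Phi_w$. We show that no call serves two solutions $\mathbf z,\mathbf z'$ with

$$\boldsymbol\epsilon^T\mathbf z\le\gamma,\qquad\boldsymbol\epsilon^T\mathbf z'\le\gamma,\qquad\|B\mathbf z-B\mathbf z'\|_\infty>2w.\tag{10}$$

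Suppose that call $j$ serves them through $\mathbf y$ and $\mathbf y'$. Then

$$\lambda(\mathbf y)\ge\Phi(\mathbf y)\ge f_j(\mathbf y)\ge\lambda(B\mathbf z)-\gamma\ge\lambda(\mathbf y)-\gamma.$$

Thus $B\mathbf z-\mathbf y\in[0,\kappa\gamma]^\kappa$ and $f_j(\mathbf y)\ge\lambda(\mathbf y)-\gamma$. The same holds for $\mathbf z'$ and $\mathbf y'$, so $\|\mathbf y-\mathbf y'\|_\infty>w$. This is impossible for an evaluation.

If $\Phi=\Phi_w$, consider the segment from $\mathbf y$ to $\mathbf y'$. It lies in $X_j$, and $f_j\ge\lambda-\gamma$ along it. One coordinate varies by more than $w$, so the segment contains a point where $\psi_w=w/4$. At that point,

$$\Phi_w=\lambda-\frac{w}{4\kappa}<\lambda-\gamma\le f_j,$$

contradicting $f_j\le\Phi$ on $X_j$.

**Step 3 proves (i).** Take $\mathbf b_i=2^{-i}\mathbf 1$, $w=2^{-n-2}$, $\gamma=w/(8\kappa)$, $\epsilon_i=\gamma/n$, and $\Phi=\Phi_w$. Every $B\mathbf z$ lies in $w\mathbb Z^\kappa$, so $G(\mathbf z)=\boldsymbol\epsilon^T\mathbf z$ and $\mathbf 0$ is the unique optimum. Every pair of distinct solutions satisfies (10). Steps 1 and 2 require $2^n$ calls, including the added one.

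**Step 4 proves (ii).** Put $\sigma=\phi/R^\kappa\ge1$ and $\gamma=8r^2/(n\sigma)$. Let $w$ be the integer power of two in $(4\kappa\gamma,\,8\kappa\gamma]$. Since $5w\le320\kappa r^2R^\kappa/(n\phi)$, it suffices to prove the lower bound $(5w)^{-\kappa}/64-1$.

This is trivial if $(5w)^{-\kappa}<8$. Otherwise $1/w$ is an integer, and we let $p\ge0$ be the largest integer with $2^p\le(5w)^{-\kappa}/8$. We have $p\le r\le n$, because $(5w)^{-\kappa}\le(n\phi)^\kappa\le2^r$.

For each retailer, draw independently and uniformly

$$\epsilon_i\in(0,1/\sigma],\qquad\mathbf g_i\in\{0,\dots,1/w-1\}^\kappa,\qquad\boldsymbol\xi_i\in[0,1/R)^\kappa,$$

and put $\mathbf b_i=w(\mathbf g_i+\boldsymbol\xi_i)$. The vector $(a_i,\mathbf b_i)$ lies in $[-1,1]\times[0,1]^\kappa$ and has density at most $\sigma R^\kappa=\phi$. Take $\Phi=\lambda$ if the algorithm uses only evaluations, and $\Phi=\Phi_w$ otherwise. This input satisfies (M1).

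Let $S$ be the set of the $p$ retailers with the smallest $\epsilon_i$. We consider three events.

*(a) The unique optimum is $\mathbf 0$, with probability at least $7/8$.* This always holds when $\Phi=\lambda$. When $\Phi=\Phi_w$, call retailer $i$ *cheap* if $\epsilon_i\le w/(4\kappa)$. The expected number of cheap retailers is at most $2\gamma n\sigma=16r^2$. By Markov's inequality, there are at most $128r^2=R/4$ of them with probability at least $7/8$.

On that event, a solution using only cheap retailers has $B\mathbf z\in w\mathbb Z^\kappa+[0,w/4]^\kappa$. Its objective value is $\boldsymbol\epsilon^T\mathbf z$, which is positive unless $\mathbf z=\mathbf 0$. Every other solution has objective value at least $\boldsymbol\epsilon^T\mathbf z-w/(4\kappa)>0$.

*(b) $\sum_{i\in S}\epsilon_i\le\gamma$, with probability at least $7/8$.* The expectation of this sum is

$$\frac{p(p+1)}{2(n+1)\sigma}\le\frac{r^2}{n\sigma}=\frac\gamma8,$$

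so Markov's inequality applies.

*(c) At least half of the solutions supported in $S$ are isolated, with probability at least $3/4$.* Here $\mathbf z$ is *isolated* if $\|B\mathbf z-B\mathbf z'\|_\infty>2w$ for every other $\mathbf z'$ supported in $S$. Condition on $S$, which is independent of $B$.

For distinct $\mathbf z,\mathbf z'$, choose a retailer $i$ at which they differ and condition on all other columns of $B$. The inequality $\|B\mathbf z-B\mathbf z'\|_\infty\le2w$ confines $\mathbf b_i$ to a cube of side $4w$. This leaves at most five possible values for each coordinate of $\mathbf g_i$, so it has probability at most $(5w)^\kappa$. Each solution therefore fails to be isolated with probability at most $2^p(5w)^\kappa\le1/8$. Markov's inequality gives (c).

All three events occur with probability at least $1/2$. When they do, Steps 1 and 2 require at least $2^{p-1}$ calls, including the added one. The expected number of calls made by the algorithm is at least

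$$2^{p-2}-1\ \ge\ \frac{(5w)^{-\kappa}}{64}-1.\qquad\square$$
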